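\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hL}{\widehat{L}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Least Squares as Friction: Convergence of Wasserstein Generative Regression with Fixed Critic Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein generative regression adds a least squares term for the mean of the generator to a conditional adversarial loss. This term is flat in every direction that preserves the mean. We prove that it can nevertheless damp all the oscillations of gradient descent--ascent, without a gradient penalty, extrapolation or averaging. Throughout, the critic is linear in fixed features. For finitely many features we use a visibility condition. Under regularity assumptions it holds for almost every continuous regression function, and for every regression function if the critic is a generic shallow ReLU-type network and the covariates have support $\R^d$, $d\ge2$. Given visibility, alternating gradient steps on the empirical objective approach stationary points from every initialization, with probability tending to one. This holds for smooth deep generators with a wide linear head, a bounded critic, a small adversarial weight and separated step sizes. For positive conditional densities, the population natural gradient flow converges exponentially to a global solution for every least squares weight $\lambda>0$, with exponent of sharp order $\min(\lambda,1/\lambda)$, whereas it fails to converge at $\lambda=0$. Finally, for a scalar response and covariates as above, a stochastic version with a countable ReLU critic and a kernel-weighted least squares term converges almost surely to the true joint distribution, provided the initial Kullback--Leibler divergence is finite.
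\end{abstract}

\noindent\textbf{keywords}: Conditional distribution, generative learning, gradient descent--ascent, hypocoercivity, nonparametric regression.

\section{Introduction}

A conditional generator turns a covariate and a random noise vector into a draw from an estimated conditional distribution. It gives access to means, quantiles and prediction intervals through simulation, and it can be fitted by playing it against a critic \citep{mirza,liu}. Statistical guarantees for such estimators usually concern an exact solution of a minimax problem. In practice one runs gradient descent--ascent, which can cycle indefinitely even in simple games \citep{mertikopoulos,mescheder}.

\citet{song} introduced Wasserstein generative regression (WGR), which combines the adversarial loss with a least squares loss for the generator's conditional mean. They bounded the error of the exact solution and left the convergence of training as an open problem. Penalties on the mean of several generated samples also appear in image synthesis, where \citet{lee} report that they keep training stable while preserving diversity, and in precipitation forecasting \citep{ravuri}. It is not clear why they should stabilize training. Such a penalty damps oscillations of the mean, but exerts no force on the variance, the skewness or any other aspect of shape.

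Much of the convergence theory relies on other devices. These include curvature or regularization of the critic \citep{nagarajan,mescheder,lin}, optimistic updates \citep{daskalakis}, and averaging of iterates \citep{hsieh}. The work closest to ours shows that curvature in some directions can spread to others. \citet{wang} prove that partial curvature generically gives \emph{local} convergence, and \citet{an} study local stability of mean-field dynamics. \citet{holding} characterize the limiting oscillations of Euclidean convex--concave flows. \citet{du} obtain linear convergence for convex--concave problems with a bilinear coupling of full rank. The games considered here are nonconvex or non-Euclidean, our results allow starting points far from equilibrium, and the rank of the coupling has to be established.

Our main idea is that a conditional mean is a function of the covariate, so it provides many measurements of the critic. A critic that pushes the generator without moving its mean must do so at almost every covariate value. We show that this typically cannot happen, for one of two reasons: completeness of exponential and location families, or the geometry of ReLU units. Every oscillation then passes through the mean, where the least squares term dissipates it.

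We obtain three convergence results. First, for smooth deep generators with a wide linear head and a small adversarial weight, alternating gradient steps with suitable constant step sizes approach stationary points of the empirical WGR objective from every initialization, with probability tending to one. Second, in the population natural gradient flow, any positive least squares weight turns perpetual oscillation into exponential convergence to a global solution. Both results assume that the critic is visible in the mean, as just described, together with regularity conditions. Third, for a scalar response, covariates with support $\R^d$, $d\ge2$, and a countable ReLU critic, the last iterate of a one-pass stochastic algorithm recovers the entire distribution, although only the first conditional moment is damped.

All three results keep the hidden layers of the critic fixed. They therefore address the question of \citet{song} for related training schemes. We do not prove convergence of their original algorithm, which trains all layers and uses a two-sided gradient penalty.

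Section \ref{sec:method} gives the objective and defines visibility. Section \ref{sec:imp} describes the training schemes, and Section \ref{sec:thm} states the results. All proofs are in the appendices.

\section{Method}\label{sec:method}

Let $X\in\R^d$ have law $P_X$ with support $\cX$, let $Y\in[0,1]^q$, and write $\mu(x)=\E(Y\mid X=x)$. We use $|\cdot|$ for Euclidean and $\ell^2$ norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_X)$.

\subsection{Objective function}

For a generator $g(x,\eta)$, with noise $\eta$ independent of $X$, and a critic $f$, the WGR objective is
\begin{equation}\label{eq:wgr}
\lambda_w\{\E f(X,g(X,\eta))-\E f(X,Y)\}+\lambda_\ell\,\E|Y-\E_\eta g(X,\eta)|^2 .
\end{equation}
It is minimized in $g$ and maximized in $f$. We take
\[
f_a(x,y)=a^\top\psi(x,y),\qquad a\in\R^N,
\]
where $\psi$ is a fixed feature map, such as the last hidden layer of a network. Functions of $x$ alone cancel in \eqref{eq:wgr}. We therefore always replace $\psi(x,y)$ by $\psi(x,y)-\psi(x,0)$, without changing notation.

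\subsection{Conditional generators}

A \emph{network generator} has the form
\[
g(x,\eta)=\Phi(x)v+u_\theta(x,\eta),\qquad v\in\R^k,\ \theta\in\Theta .
\]
Here $u_\theta$ is a network of any depth, and $\Phi=(\Phi_1,\dots,\Phi_k)$ is a $q\times k$ matrix of fixed features, which we call the head. Put $\bar u_\theta(x)=\E_\eta u_\theta(x,\eta)$.

A \emph{density generator} samples from a conditional density $p(y\mid x)$ on $[0,1]^q$, for example by successive quantile transforms. Its two residuals are
\[
e_p(x)=\E_p(Y\mid x)-\mu(x),\qquad r(p)=\E\,\E_p\{\psi(X,Y)\mid X\}-\E\psi(X,Y).
\]
We write $p^*$ for the true conditional density and $K(p,p')=\E\int p\log(p/p')\,dy$ for the Kullback--Leibler divergence averaged over $X$. Given an initial density $p_0$, a vector $\omega\in\R^N$ and a function $\kappa:\cX\to\R^q$, define
\begin{equation}\label{eq:family}
p_{\omega,\kappa}(y\mid x)\propto p_0(y\mid x)\exp\{f_\omega(x,y)+\kappa(x)^\top y\}.
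\end{equation}
Let $\bar p_\omega=p_{\omega,\kappa_\omega}$, where $\kappa_\omega(x)$ is the unique value that makes the conditional mean equal to $\mu(x)$. It exists under Condition \ref{C3} below.

\subsection{Visibility}

We call the critic \emph{visible} if every nonzero $f_a$ moves the mean of every generator whose mean is currently correct. For the two kinds of generator this means the following.
\begin{itemize}
\item[(V1)] For all $\theta\in\Theta$ and $a\ne0$, the function
\[
G_{\theta,a}(x)=\E_\eta\nabla_yf_a\big(x,\mu(x)+u_\theta(x,\eta)-\bar u_\theta(x)\big)
\]
is nonzero in $L^2(P_X)$.
\item[(V2)] For all $\omega\in\R^N$ and $a\neq0$, the function $x\mapsto\Cov_{\bar p_\omega}\{Y,f_a(x,Y)\mid x\}$ is nonzero in $L^2(P_X)$.
\end{itemize}
To motivate (V1), shift a generator with the correct mean by a function $e(x)$. To leading order, and after rescaling, the objective changes by $\langle G_{\theta,a},e\rangle+\|e\|^2/2$. The minimum over $e$ is $-\|G_{\theta,a}\|^2/2$. Least squares thus acts on the critic as a penalty on its conditionally averaged gradient, and (V1) says that this penalty is positive definite.

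\section{Implementation}\label{sec:imp}

\subsection{Alternating gradient steps}

Let $(X_i,Y_i)$, $i\le n$, be a random sample, and let $\eta_i$ and $\eta_{ij}$, $j\le J$, be independent noise draws. Restrict the critic's weights to a nonempty compact convex subset $\cA$ of the unit ball. A box corresponds to weight clipping \citep{arjovsky}. Divide the empirical objective of \citet{song} by $2\lambda_\ell$ and absorb $\rho=\lambda_w/(2\lambda_\ell)$ into $a$. For $a\in\rho\cA$, this gives
\begin{align*}
\hL(\theta,v,a)&=a^\top\hat r(\theta,v)+\frac1{2n}\sum_{i=1}^n\Big|Y_i-\Phi(X_i)v-\frac1J\sum_{j=1}^Ju_\theta(X_i,\eta_{ij})\Big|^2,\\
\hat r(\theta,v)&=\frac1n\sum_{i=1}^n\big\{\psi\big(X_i,\Phi(X_i)v+u_\theta(X_i,\eta_i)\big)-\psi(X_i,Y_i)\big\}.
\end{align*}
With $\Pi$ denoting Euclidean projection, the iteration is
\begin{equation}\label{eq:gda}
\begin{aligned}
a_{t+1}&=\Pi_{\rho\cA}\{a_t+\tau_a\hat r(\theta_t,v_t)\},\\
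v_{t+1}&=v_t-\tau_v\nabla_v\hL(\theta_t,v_t,a_{t+1}),\\
\theta_{t+1}&=\Pi_\Theta\{\theta_t-\tau_\theta\nabla_\theta\hL(\theta_t,v_t,a_{t+1})\}.
\end{aligned}
\end{equation}

\subsection{Natural gradient flow}

For a density generator, \eqref{eq:wgr} equals $a^\top r(p)+\lambda\|e_p\|^2/2$ up to a factor and an additive constant, where $\lambda=2\lambda_\ell/\lambda_w$. Natural (Fisher--Rao) gradient descent in $p$ and unconstrained ascent in $a$ give
\begin{equation}\label{eq:flow}
\partial_t\log p_t=-h_t+\E_{p_t}(h_t\mid x),\qquad \dot a_t=r(p_t),
\end{equation}
where $h_t(x,y)=f_{a_t}(x,y)+\lambda e_t(x)^\top y$ and $e_t=e_{p_t}$. Equivalently, $p_t=p_{\omega_t,\kappa_t}$ with
\begin{equation}\label{eq:ode}
\dot\omega_t=-a_t,\qquad\dot\kappa_t=-\lambda e_t,\qquad\dot a_t=r(p_t),\qquad(\omega_0,\kappa_0)=(0,0).
\end{equation}
If $\psi$ is bounded on $\cX\times[0,1]^q$, the derivatives of $e$ and $r$ are covariances of bounded variables. Then \eqref{eq:ode} is globally Lipschitz, with the supremum norm for $\kappa$, and has a unique solution for all time. Any ratio of learning rates can be absorbed by rescaling $\psi$.

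\subsection{Stochastic updates}

Let $q=1$, and now let $\psi(x,y)$ and $\Phi(x)$ be bounded $\ell^2$-valued features. Put $p_t\propto p_0\exp\{\omega_t^\top\psi(x,y)+y\,v_t^\top\Phi(x)\}$, with $\omega_0=v_0=0$. At step $t$, observe a new independent pair $(X_t,Y_t)$, generate $\tilde Y_t\sim p_t(\cdot\mid X_t)$, and set
\begin{equation}\label{eq:sgda}
\begin{aligned}
a_{t+1}&=a_t+\tau_t\{\psi(X_t,\tilde Y_t)-\psi(X_t,Y_t)\},\\
\omega_{t+1}&=\omega_t-\tau_ta_{t+1},\\
v_{t+1}&=v_t-\tau_t\lambda(\tilde Y_t-Y_t)\Phi(X_t).
\end{aligned}
\end{equation}
This is a stochastic version of \eqref{eq:flow}, with $\|e_p\|^2$ replaced by its kernel-weighted form $|\E\{e_p(X)\Phi(X)\}|^2$. The weighting lets one observation inform other covariate values.

\section{Error analysis and convergence}\label{sec:thm}

We begin with an identity that locates the dissipation. We then verify visibility and state the convergence theorems.

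\subsection{Energy identity}

\begin{lemma}\label{lem:energy}
Suppose that $\psi$ is bounded on $\cX\times[0,1]^q$ and $K(p^*,p_0)<\infty$. Along \eqref{eq:flow},
\[
\frac{d}{dt}\Big\{K(p^*,p_t)+\frac12|a_t|^2\Big\}=-\lambda\|e_t\|^2 .
\]
\end{lemma}

At $\lambda=0$ this is a form of the conservation law behind cycling in zero-sum games \citep{mertikopoulos}. For $\lambda>0$, energy is lost only while the mean is wrong. The difficulty is to exclude motions along which the mean stays correct and the shape keeps oscillating.

\subsection{Conditions for visibility}

\begin{condition}\label{C1}
The map $\psi$ is continuous, and Lipschitz in $y$ uniformly in $x$. For each $a\ne0$ there is $x\in\cX$ such that $f_a(x,\cdot)$ is not constant on $[0,1]^q$.
\end{condition}

\begin{condition}[network generators]\label{C2}
(i) The first two $y$-derivatives of $\psi$ are bounded and continuous on $\cX\times\R^q$.
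(ii) The set $\Theta$ is finite-dimensional, compact and convex. For $\theta$ in an open neighbourhood of $\Theta$, $u_\theta(x,\eta)$ is uniformly bounded, continuous in $x$ and $C^2$ in $\theta$. Its first two $\theta$-derivatives are bounded by a function $U(x,\eta)$ with $\E U^2<\infty$ and $\E_\eta U(x,\eta)<\infty$ for all $x$.
(iii) The functions $\Phi_1,\Phi_2,\dots$ are bounded, and are linearly independent with dense span in $L^2(P_X;\R^q)$.
\end{condition}

\begin{condition}[density generators]\label{C3}
The functions $\log p^*$ and $\log p_0$ are bounded, and $p_0$ is continuous. For each $a\ne0$ there is $x\in\cX$ such that $f_a(x,\cdot)$ is not affine on $[0,1]^q$.
\end{condition}

Condition \ref{C2}(ii) covers $\tanh$ networks of any depth with bounded weights and Gaussian inputs. The last part of Condition \ref{C3} excludes critics that test only the mean, which the least squares term already tests.

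\begin{theorem}\label{thm:vis}
Assume Condition \ref{C1}. For the statements about (V1) assume Condition \ref{C2}, and for those about (V2) assume Condition \ref{C3}.
\begin{itemize}
\item[(a)] Suppose that $\cX$ has no isolated points. For (V1), suppose also that each $\psi(x,\cdot)$ is real-analytic with integrable gradient on $\R^q$. Then there are $x_1,\dots,x_M\in\cX$ and a Lebesgue-null set $\mathcal Z\subset\R^{qM}$, not depending on the conditional law of $Y$, such that (V1), respectively (V2), holds whenever $\mu$ is continuous and $(\mu(x_1),\dots,\mu(x_M))\notin\mathcal Z$.
\item[(b)] Suppose that $\cX=\R^d$ with $d\ge2$, and $\psi_j(x,y)=\sigma(w_j^\top x+s_j^\top y+b_j)$. Here $s_j\neq0$, the $w_j$ are nonzero and pairwise non-parallel, and $\sigma$ is Lipschitz with $\sigma'$ having different limits at $\pm\infty$. Then (V1), respectively (V2), holds for every $\mu$.
\end{itemize}
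\end{theorem}

For (V2), part (a) places no restriction on the critic's architecture. For (V1), it covers Gaussian radial features and, when $q=1$, deep $\tanh$ features. Part (b) covers softplus units, and for (V2) also ReLU and leaky ReLU units. Its requirements on the weights hold almost surely under Gaussian initialization.

\subsection{Convergence}

\begin{theorem}\label{thm:net}
Assume Conditions \ref{C1}, \ref{C2} and (V1). For every sufficiently large head width $k$ there is $c_0>0$ with the following property. Fix positive step sizes with
\[
\tau_v\le c_0,\qquad\tau_a\le c_0\tau_v^2,\qquad\tau_\theta\le c_0\tau_a .
\]
With probability tending to one as $n\to\infty$, uniformly in $J\ge1$, for all $\rho\in(0,c_0]$ and all starting points in $\Theta\times\R^k\times\rho\cA$, the iterates $z_t=(\theta_t,v_t,a_t)$ of \eqref{eq:gda} are bounded and
\[
\sum_{t=0}^\infty|z_{t+1}-z_t|^2\le C(1+|v_0|^2).
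\]
The constant $C$ does not depend on $n$, $J$, $\rho$ or the starting point. At every limit point, $(v,a)$ is a global saddle point of $\hL(\theta,\cdot,\cdot)$, and $\theta$ is a stationary point on $\Theta$ of $V(\theta)=\min_v\max_{a\in\rho\cA}\hL(\theta,v,a)$.
\end{theorem}

Thus the projected gradient falls below $\epsilon$ within $O(\epsilon^{-2})$ steps. This is the order known for strongly concave critics \citep{lin}, although $\hL$ is linear in $a$. Without the least squares term, the iteration already cycles for $\psi(x,y)=y$ and $u_\theta=0$, where the game is bilinear \citep{bailey}. As usual for deep networks, a stationary $\theta$ need not be a global minimizer. The next two theorems give convergence to a global solution.

\begin{theorem}\label{thm:flow}
Assume Conditions \ref{C1} and \ref{C3}, and fix $a_0\in\R^N$. The divergence $K(p^*,\cdot)$ has a minimizer $p_\infty$ over the family \eqref{eq:family}, and $e_{p_\infty}=0$, $r(p_\infty)=0$. Along \eqref{eq:flow}, put
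\[
\cE_t=K(p_\infty,p_t)+\tfrac12|a_t|^2,\qquad\Lambda=\min(\lambda,1/\lambda).
\]
There are $c,C>0$, not depending on $\lambda$ or $t$, such that the following hold.
\begin{itemize}
\item[(a)] If $\lambda>0$ and (V2) holds, then $\cE_t\le3\cE_0\exp(-c\Lambda t)$.
\item[(b)] If $\lambda>0$ and $p_0$ has conditional mean $\mu$, then $\cE_t\ge\cE_0\exp(-C\Lambda t)$.
\item[(c)] If $\lambda=0$ and $(a_0,r(p_0))\neq(0,0)$, then $r(p_t)$ does not tend to zero.
\end{itemize}
\end{theorem}

No constraint on the critic or separation of time scales is needed here. The limit has exactly the right regression function and matches every critic feature. If $\log(p^*/p_0)$ is uniformly within $\epsilon$ of a critic plus a function affine in $y$, then Hoeffding's lemma gives $K(p^*,p_\infty)\le\epsilon^2/2$. Part (b) shows that a very large least squares weight also slows training: it holds the mean so tightly that little energy passes through it.

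Visibility cannot simply be dropped. Take $q=N=1$, $p_0=1$ and $\psi=(y-1/2)^2$ on $[0,1]$. If $\mu\equiv1/2$, then $\kappa_t\equiv0$, and for every $\lambda$ the flow is the nonconvergent one in part (c). Otherwise (V2) holds. Indeed, with $Z=Y-1/2$,
\[
\Cov(Z,Z^2)=\Cov\{|Z|\tanh(\kappa|Z|),Z^2\}\neq0\qquad\text{when }\kappa\ne0 .
\]

We finally take infinitely many features, so that no approximation error remains.

\begin{theorem}\label{thm:sgda}
Let $q=1$, $\cX=\R^d$ with $d\geq2$, $\E|X|<\infty$ and $K(p^*,p_0)<\infty$. Let
\[
\psi_j(x,y)=\pi_j\max(w_j^\top x+s_jy+b_j,0),\qquad j\ge1,
\]
where $\pi_j>0$, $s_j\ne0$ and $\sum_j\pi_j^2s_j^2<\infty$. Suppose that the $w_j$ are nonzero and pairwise non-parallel, and that $\{(w_j,s_j,b_j)\}$ is dense in $\R^{d+2}$. Let $\Phi:\R^d\to\ell^2$ be bounded, with coordinates spanning a dense subspace of $L^2(P_X)$. Take deterministic $\tau_t>0$ with $\sum\tau_t=\infty$ and $\sum\tau_t^2<\infty$. Then, for every $\lambda>0$ and $a_0\in\ell^2$, the iterates \eqref{eq:sgda} satisfy
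\[
W_1(P_X\otimes p_t,\,P_{X,Y})\to0\quad\text{almost surely},
\]
where $W_1$ is the 1-Wasserstein distance.
\end{theorem}

Independent standard Gaussian weights with $\pi_j=1/j$ satisfy the assumptions almost surely, and $\Phi$ may be the feature map of a Gaussian kernel. The theorem requires no smoothness or genericity of $p^*$. Its conclusion is in the joint Wasserstein distance on which WGR is based.

\section{Conclusions}

The least squares term in WGR was introduced to improve the estimated regression function. We have shown that it can also serve as the only source of damping in adversarial training. The mechanism is specific to conditional problems, since it uses the mean at many covariate values to detect a critic that acts on the shape.

Our constants depend on how strongly the critic is visible, and we have not bounded them in terms of width or dimension. The rates may be very slow. In particular, Theorem \ref{thm:vis}(b) and Theorem \ref{thm:sgda} use covariate values of small probability, and Theorem \ref{thm:sgda} gives no rate. Quantitative visibility bounds, vector responses in Theorem \ref{thm:sgda}, and critics whose hidden layers are trained remain open.

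\newpage
\begin{appendices}

Throughout, $c$ and $C$ are positive constants that may change from line to line.

\section{Proof of Lemma \ref{lem:energy}}

The function $h_t$ is bounded on finite time intervals, so we may differentiate under the integral:
\[
\frac d{dt}K(p^*,p_t)=\E\{\E_{p^*}(h_t\mid X)-\E_{p_t}(h_t\mid X)\}=-a_t^\top r(p_t)-\lambda\|e_t\|^2 .
\]
Adding $\frac d{dt}|a_t|^2/2=a_t^\top r(p_t)$ proves the claim. \qed

\section{Proofs of the main theorems}

\subsection*{Proof of Theorem \ref{thm:vis}}

\emph{Part (a).} We apply Lemma \ref{lem:count} to the functions in (V1) and (V2), with $\mu(x)$ replaced by a free variable $z$.

For (V1), let $\xi=(\theta,a)$, with $\theta$ in the neighbourhood of Condition \ref{C2} and $a\ne0$. Put
\[
F(\xi,x,z)=\E_\eta\nabla_yf_a\big(x,z+u_\theta(x,\eta)-\bar u_\theta(x)\big),\qquad z\in\R^q .
\]
In $z$, this is the convolution of an analytic function with a compactly supported law, so it is analytic. By dominated convergence, $F$ is continuous in $(x,z)$, and $F$ and all its $z$-derivatives are $C^1$ in $(\xi,z)$. The characteristic function of a compactly supported law is analytic, and hence nonzero almost everywhere. Since $\nabla_yf_a(x,\cdot)$ is integrable, taking Fourier transforms shows that $F(\xi,x,\cdot)\equiv0$ only if $f_a(x,\cdot)$ is constant.

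For (V2), let $\xi=(\omega,a)$ with $a\neq0$. For fixed $(\omega,x)$, the mean of \eqref{eq:family} is a bijection from $\kappa\in\R^q$ onto $(0,1)^q$ with nonsingular derivative \citep[Theorem 3.6]{brown}. Let $F(\xi,x,z)$ be $\Cov\{Y,f_a(x,Y)\}$ under the member with mean $z$. It is analytic in $(\xi,z)$ by the implicit function theorem. It is continuous in $(x,z)$ because $p_0$ and $\psi$ are continuous. This covariance is the $\kappa$-gradient of the expectation of $f_a(x,Y)$. If it vanishes for all $z$, that expectation is a constant $\beta$, so
\[
\int\{f_a(x,y)-\beta\}\,p_0(y\mid x)\,e^{f_\omega(x,y)}e^{\kappa^\top y}\,dy=0\qquad\text{for all }\kappa\in\R^q .
\]
By uniqueness of Laplace transforms, $f_a(x,\cdot)$ is again constant on $[0,1]^q$.

In either case let $D$ be the dimension of $\xi$. For each unit vector $a$, the set of $x$ at which $f_a(x,\cdot)$ is nonconstant on $[0,1]^q$ is nonempty and relatively open in $\cX$. It is therefore infinite. Choose $D+1$ of its points. They serve for all nearby $a$ as well. By compactness of the sphere there are distinct $x_1,\dots,x_M$ such that, for every $\xi$, at least $D+1$ of the functions $F(\xi,x_i,\cdot)$ are not identically zero.

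Lemma \ref{lem:count} now gives a null set $\mathcal Z$. If $(\mu(x_i))_{i\le M}\notin\mathcal Z$, then for each $\xi$ some $F(\xi,x_i,\mu(x_i))$ is nonzero. By continuity, $F(\xi,x,\mu(x))$ is nonzero on a neighbourhood of $x_i$, which has positive probability.

\emph{Part (b).} Fix $a\ne0$ and take the vector $h\ne0$ of Lemma \ref{lem:section}. For (V1), the argument $\mu+u_\theta-\bar u_\theta$ is uniformly bounded, so $|G_{\theta,a}-h|\le|h|/2$ on a ball of covariate values.

For (V2), fix $\omega$. Step 1 of the proof of Theorem \ref{thm:flow}, which does not use (V2), shows that $\kappa_\omega$ is bounded. Hence $\bar p_\omega$ is bounded below, and $\Var_{\bar p_\omega}(Y\mid x)\succeq cI$ uniformly in $x$. On the ball given by Lemma \ref{lem:section},
\[
h^\top\Cov_{\bar p_\omega}(Y,f_a\mid x)\ge c|h|^2-C\epsilon|h|,
\]
which is positive for small $\epsilon$. Every ball has positive probability, so both claims follow. \qed

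\subsection*{Proof of Theorem \ref{thm:net}}

Step 2 below is a nonlinear form of the full-rank argument of \citet{du}, and Step 3 follows the tracking method of \citet{lin}.

\emph{Step 1. Visibility passes to a finite head and a finite sample.}
Let $Q_k$ be the $L^2(P_X)$ projection onto the span of $\Phi_1,\dots,\Phi_k$. Define $v^0(\theta)$ by $\Phi v^0(\theta)=Q_k(\mu-\bar u_\theta)$, and put
\[
G^k_{\theta,a}(x)=\E_\eta\nabla_yf_a\big(x,\Phi(x)v^0(\theta)+u_\theta(x,\eta)\big).
\]
As $\theta$ ranges over $\Theta$ and $a$ over the unit sphere, the sets $\{\mu-\bar u_\theta\}$ and $\{G_{\theta,a}\}$ are compact in $L^2(P_X)$. The projections $Q_k$ tend to the identity uniformly on compact sets, and $\nabla_y\psi$ is Lipschitz in $y$. Hence $Q_kG^k_{\theta,a}\to G_{\theta,a}$ uniformly. By (V1), $\inf\|G_{\theta,a}\|>0$. So for every sufficiently large $k$, which we now fix, the vector $\E\{\Phi^\top G^k_{\theta,a}\}$ is bounded away from zero.

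Let $\hat v^0(\theta)$ minimize $\hL(\theta,\cdot,0)$, and let $\widehat D=\partial_v\hat r\in\R^{N\times k}$. We use the uniform law of large numbers for functions that are continuous in a compact parameter and have an integrable envelope. It gives convergence of the empirical Gram matrix of $\Phi$, uniform convergence of $\hat v^0$ to $v^0$, and uniform convergence of $\widehat D(\theta,\hat v^0(\theta))^\top a$ to $\E\{\Phi^\top G^k_{\theta,a}\}$, all in probability. The empirical averages of $U^2$ also converge. These statements are uniform in $J$, since by convexity averaging over $j$ cannot increase an expected uniform deviation.

Thus, on an event whose probability tends to one, the following hold with deterministic constants, for $\theta\in\Theta$ and $|a|\le1$:
\begin{itemize}
\item $|\hat v^0(\theta)|\le C$ and $|\widehat D(\theta,\hat v^0(\theta))^\top a|\ge c|a|$;
\item $\widehat D$ is $C$-Lipschitz in $v$, and $\nabla_v^2\hL\succeq(c-C|a|)I$;
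\item all second derivatives of $\hL$ are bounded by $C$, except that $\nabla^2_\theta\hL$ is bounded by $C(1+|v|)$.
\end{itemize}
We work on this event from now on.

\emph{Step 2. Minimizing over the head makes the problem strongly concave in the critic.}
For $|a|\le c_0$ with $c_0$ small, $\hL$ is strongly convex in $v$. Its minimizer $v^*(\theta,a)$ is bounded, $C^1$ and Lipschitz, and $|v^*(\theta,a)-\hat v^0(\theta)|\le C|a|$. Put $\Psi(\theta,a)=\hL(\theta,v^*(\theta,a),a)$. This function has bounded second derivatives. Implicit differentiation gives, after reducing $c_0$,
\[
\nabla_a\Psi=\hat r(\theta,v^*),\qquad\nabla_a^2\Psi=-\widehat D(\nabla_v^2\hL)^{-1}\widehat D^\top\preceq-cI .
\]
Hence the maximizer $a^*(\theta)$ of $\Psi(\theta,\cdot)$ over $\rho\cA$ is unique and Lipschitz, uniformly in $\rho\le c_0$. Since $\hL$ is affine in $a$, the optimality condition for $a^*$ shows that $(v^*(\theta,a^*),a^*)$ is a saddle point of $\hL(\theta,\cdot,\cdot)$. Therefore $V(\theta)=\Psi(\theta,a^*(\theta))$. This function is bounded, and by Danskin's theorem it has the Lipschitz gradient $\nabla V=\nabla_\theta\hL(\theta,v^*(\theta,a^*),a^*)$.

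\emph{Step 3. Tracking the saddle point.} Write $a_t^*=a^*(\theta_t)$ and
\begin{gather*}
\alpha_t=|a_t-a_t^*|,\qquad\alpha_t'=|a_{t+1}-a_t^*|,\qquad\beta_t=|v_t-v^*(\theta_t,a_t)|,\\
\gamma_t=|a_{t+1}-a_t|,\qquad\delta_t=|\theta_{t+1}-\theta_t| .
\end{gather*}
The projection inequality and the optimality of $a^*_t$ give
\[
(a_{t+1}-a_t)^\top(a_{t+1}-a_t^*)\le\tau_a\{\hat r(\theta_t,v_t)-\nabla_a\Psi(\theta_t,a^*_t)\}^\top(a_{t+1}-a_t^*).
\]
The left side equals $(\alpha_t'^2+\gamma_t^2-\alpha_t^2)/2$. Also $|\hat r(\theta_t,v_t)-\nabla_a\Psi(\theta_t,a_{t+1})|\le C(\beta_t+\gamma_t)$. By strong concavity, the right side is therefore at most $-c\tau_a\alpha_t'^2+C\tau_a(\beta_t+\gamma_t)\alpha_t'$. Using $\alpha_{t+1}\le\alpha_t'+C\delta_t$ and Young's inequality, for small $\tau_a$ we get
\begin{equation}\label{eq:t1}
\alpha_{t+1}^2-\alpha_t^2\le-c\tau_a\alpha_t'^2-\tfrac12\gamma_t^2+C\tau_a\beta_t^2+C\delta_t^2/\tau_a .
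\end{equation}
The step in $v$ contracts towards $v^*(\theta_t,a_{t+1})$ by a factor $1-c\tau_v$. So $\beta_{t+1}\le(1-c\tau_v)\beta_t+C(\gamma_t+\delta_t)$, and
\begin{equation}\label{eq:t2}
\beta_{t+1}^2-\beta_t^2\le-c\tau_v\beta_t^2+C(\gamma_t^2+\delta_t^2)/\tau_v .
\end{equation}
The gradient used for $\theta$ differs from $\nabla V(\theta_t)$ by at most $C(\alpha_t'+\beta_t+\gamma_t)$. The projection inequality and the smoothness of $V$ give, for small $\tau_\theta$,
\begin{equation}\label{eq:t3}
V(\theta_{t+1})-V(\theta_t)\le-\delta_t^2/(2\tau_\theta)+C\tau_\theta(\alpha_t'^2+\beta_t^2+\gamma_t^2).
\end{equation}

Fix common constants $c,C$ in \eqref{eq:t1}--\eqref{eq:t3} and let $H_t=V(\theta_t)+\alpha_t^2+\tau_v\beta_t^2/(4C)$. Then
\begin{align*}
H_t-H_{t+1}\ge{}&(c\tau_a-C\tau_\theta)\alpha_t'^2+\Big(\frac{c\tau_v^2}{4C}-C\tau_a-C\tau_\theta\Big)\beta_t^2\\
&+\Big(\frac14-C\tau_\theta\Big)\gamma_t^2+\Big(\frac1{2\tau_\theta}-\frac C{\tau_a}-\frac14\Big)\delta_t^2 .
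\end{align*}
All four coefficients are positive when $c_0$ is small. The sequence $H_t$ is bounded below and $H_0\le C(1+|v_0|^2)$. Consequently
\[
\sum_t(\alpha_t'^2+\beta_t^2+\gamma_t^2+\delta_t^2)\le C(1+|v_0|^2),
\]
where $C$ now depends on the step sizes. Since $|v_{t+1}-v_t|\le C\tau_v(\beta_t+\gamma_t)$, the stated bound follows. The iterates are bounded because $v^*$ and $\beta_t$ are. All four error terms tend to zero. Hence every limit point satisfies $a=a^*(\theta)$, $v=v^*(\theta,a)$ and $\theta=\Pi_\Theta\{\theta-\tau_\theta\nabla V(\theta)\}$. \qed

\subsection*{Proof of Theorem \ref{thm:flow}}

\emph{Step 1. The limit.}
For $\kappa\in\R^q$, let $\ell_x(\omega,\kappa)=\int p^*\log(p^*/p_{\omega,\kappa})\,dy$, evaluated at $x$. For a function $\kappa$, put $\ell(\omega,\kappa)=\E\ell_X(\omega,\kappa(X))$. The Hessian of $\ell_x$ is the covariance matrix of $(\psi,Y)$ under $p_{\omega,\kappa}(\cdot\mid x)$, and its third derivatives are uniformly bounded. Moreover $\nabla_\kappa\ell_x=e(x)$ and $\nabla_\omega\ell=r$.

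Any density $p$ on $[0,1]^q$ has $\int(\log p)_+\,dy\le1$. Since $\log p^*$ is bounded, $\int p^*\log(p^*/p)\,dy\ge c\int|\log p|\,dy-C$. Therefore
\[
\ell_x(\omega,\kappa)\ge c\inf_{A\in\R}\int|f_\omega(x,y)+\kappa^\top y-A|\,dy-C .
\]
By Condition \ref{C3} and continuity, the expected $L^1$ distance from $f_\omega(X,\cdot)$ to the affine functions is a norm in $\omega$. It follows that
\begin{equation}\label{eq:coercive}
\ell(\omega,\kappa)\ge c|\omega|-C,\qquad\ell_x(\omega,\kappa)-\ell_x(\omega,0)\ge c|\kappa|-C(1+|\omega|).
\end{equation}
Thus $\ell_x(\omega,\cdot)$ has a unique minimizer, which is $\kappa_\omega(x)$, and $|\kappa_\omega(x)|\le C(1+|\omega|)$.

The profile $\bar\ell(\omega)=\ell(\omega,\kappa_\omega)$ is coercive and has gradient $r(\bar p_\omega)$. Its Hessian satisfies
\[
a^\top\nabla^2\bar\ell(\omega)a=\E\min_{h\in\R^q}\Var_{\bar p_\omega}(f_a-h^\top Y\mid X),
\]
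which is at least $c|a|^2$ for $\omega$ in a bounded set. Let $\omega^*$ minimize $\bar\ell$ and put $p_\infty=\bar p_{\omega^*}$. Then $e_{p_\infty}=0$ and $r(p_\infty)=0$. For bounded $\kappa$, the function $\log(p_\infty/p_{\omega,\kappa})$ consequently has the same expectation under $p^*$ and under $p_\infty$. So $\ell(\omega,\kappa)-\bar\ell(\omega^*)=K(p_\infty,p_{\omega,\kappa})$, and Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:diss}
\dot\cE=-\lambda\|e\|^2 .
\end{equation}

\emph{Step 2. Bounds that do not depend on $\lambda$.}
By \eqref{eq:coercive} and \eqref{eq:diss}, $a_t$ and $\omega_t$ are bounded. By convexity, $\kappa^\top\nabla_\kappa\ell_x\ge\ell_x(\omega,\kappa)-\ell_x(\omega,0)$, which is positive once $|\kappa|$ exceeds a constant. Since $\frac d{dt}|\kappa_t(x)|^2=-2\lambda\kappa_t(x)^\top e_t(x)$, the function $\kappa_t(x)$ is bounded uniformly in $t$, $x$ and $\lambda$.

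On such a bounded parameter set all densities are bounded above and below, so $cI\preceq\Var(Y\mid x)\preceq CI$. Put $\zeta=\kappa-\kappa_\omega$ and $\Delta=\omega-\omega^*$. Taylor's formula gives
\begin{gather*}
c|\zeta|^2\le\zeta^\top e,\qquad|e|\le C|\zeta|,\qquad|r-\nabla\bar\ell(\omega)|\le C\|\zeta\|,\\
c\,\cE\le|a|^2+|\Delta|^2+\|\zeta\|^2\le C\cE ,
\end{gather*}
where the first two bounds are pointwise in $x$. Define
\[
(B_\omega a)(x)=\Var_{\bar p_\omega}(Y\mid x)^{-1}\Cov_{\bar p_\omega}(Y,f_a\mid x).
\]
The map $B_\omega$ is bounded and Lipschitz in $\omega$, uniformly in $x$. Differentiating the identity $\E_{\bar p_\omega}(Y\mid x)=\mu(x)$ along \eqref{eq:ode} gives $\frac d{dt}\kappa_{\omega}=B_\omega a$. Hence
\begin{equation}\label{eq:zeta}
\dot\zeta=-\lambda e-B_\omega a .
\end{equation}

\emph{Step 3. Proof of (a).}
We add cross terms to the energy, following the hypocoercivity method \citep{villani}. By (V2) and compactness, $\|B_\omega a\|\ge c|a|$ along the trajectory. We have $|\dot a|\le C(|\Delta|+\|\zeta\|)$, and $|\dot\omega|=|a|\le C$. Thus \eqref{eq:zeta} and the strong convexity of $\bar\ell$ give
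\begin{align*}
\frac d{dt}\langle\zeta,B_\omega a\rangle&\le-c|a|^2+C\|\zeta\|\{(1+\lambda)|a|+|\Delta|+\|\zeta\|\},\\
-\frac d{dt}\Delta^\top a&=|a|^2-\Delta^\top r\le|a|^2-c|\Delta|^2+C|\Delta|\,\|\zeta\| .
\end{align*}
For a small fixed $\epsilon>0$, let $S=\langle\zeta,B_\omega a\rangle-\epsilon\Delta^\top a$. By Young's inequality,
\[
\dot S\le-c(|a|^2+|\Delta|^2)+C(1+\lambda^2)\|\zeta\|^2,\qquad|S|\le C\cE .
\]
Put $H=\cE+\epsilon'\Lambda S$. Note that $\Lambda\le1$ and $\Lambda(1+\lambda^2)\le2\lambda$. By \eqref{eq:diss}, $\dot\cE\le-c\lambda\|\zeta\|^2$. For a small $\epsilon'$ not depending on $\lambda$, we obtain $\cE/2\le H\le3\cE/2$ and
\[
\dot H\le-c\lambda\|\zeta\|^2-c\Lambda(|a|^2+|\Delta|^2)\le-c\Lambda H .
\]
This proves (a).

\emph{Step 4. Proof of (b).}
By \eqref{eq:diss}, $\dot\cE\ge-C\lambda\cE$. This proves the claim for $\lambda$ below any fixed constant. For large $\lambda$, \eqref{eq:zeta} gives
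\[
\frac d{dt}\|\zeta\|^2\le-c\lambda\|\zeta\|^2+C|a|^2/\lambda .
\]
Let $\widetilde H=\cE-A\|\zeta\|^2$ with a large fixed $A$. Then $\frac d{dt}\widetilde H\ge\lambda\|\zeta\|^2-C|a|^2/\lambda$. Since $|a|^2\le2\widetilde H+2A\|\zeta\|^2$, we get $\frac d{dt}\widetilde H\ge-2C\widetilde H/\lambda$ for all large $\lambda$. By assumption $\zeta_0=0$, so $\cE_t\ge\widetilde H_t\ge\cE_0\exp(-2Ct/\lambda)$.

\emph{Step 5. Proof of (c).}
Now $\kappa\equiv0$, and $\ell(\omega,0)+|a|^2/2$ is conserved. The function $\ell(\cdot,0)$ is coercive and strictly convex. Suppose that its gradient $r(p_t)$ tends to zero. Then the bounded path $\omega_t$ tends to its minimizer. Since $\ddot\omega_t$ is bounded, $a_t=-\dot\omega_t\to0$. The conserved quantity therefore equals $\min\ell(\cdot,0)$, which forces $a_0=0$ and $r(p_0)=0$. \qed

\subsection*{Proof of Theorem \ref{thm:sgda}}

\emph{Step 1. The mean converges weakly.}
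The centred features satisfy $|\psi|^2\le\sum_j\pi_j^2s_j^2$ for $y\in[0,1]$. As a function of $(\omega,v)$, the divergence $K(p^*,p)$ has gradient $(r(p),\bar e)$, where $\bar e=\E\{e_p(X)\Phi(X)\}$. Its gradient and Hessian are bounded.

Let $\mathcal F_t$ denote the history before step $t$, and put $H_t=K(p^*,p_t)+|a_t|^2/2$. Taylor's formula and the cancellation in Lemma \ref{lem:energy} give
\[
\E(H_{t+1}\mid\mathcal F_t)\le(1+C\tau_t^2)H_t+C\tau_t^2-\lambda\tau_t|\bar e_t|^2 .
\]
The theorem of \citet{robbins} states that if nonnegative adapted sequences satisfy $\E(H_{t+1}\mid\mathcal F_t)\le(1+\epsilon_t)H_t+\epsilon_t-D_t$ with $\sum\epsilon_t<\infty$, then almost surely $H_t$ converges and $\sum D_t<\infty$.

Thus, almost surely, $a_t$ and $K(p^*,p_t)$ are bounded and $\sum\tau_t|\bar e_t|^2<\infty$. Along such a path, all increments in \eqref{eq:sgda} are $O(\tau_t)$. Lemma \ref{lem:seq} gives $\bar e_t\to0$. Since $|e_t|\le1$ and the coordinates of $\Phi$ have dense span, $e_t\to0$ weakly in $L^2(P_X)$.

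\emph{Step 2. The force on the mean vanishes.}
Let $A\subset\R^d$ be a ball with rational centre and radius, and put $m_t=\E\{1_A(X)e_t(X)\}$. By Step 1, $m_t\to0$. Taylor's formula gives
\begin{align*}
m_{t+1}-m_t&=-\tau_t\chi_t+M_t+O\{\tau_t^2(1+|a_t|^2)\},\\
\chi_t&=\E\big[1_A(X)\Cov_{p_t}\{Y,\,f_{a_t}+\lambda Y\bar e_t^\top\Phi(X)\mid X\}\big],
\end{align*}
where the $M_t$ are martingale differences with $|M_t|\le C\tau_t$. The series $\sum M_t$ converges almost surely, and hence so does $\sum\tau_t\chi_t$. Also $|\chi_{t+1}-\chi_t|=O(\tau_t)$. By Lemma \ref{lem:seq}, $\chi_t\to0$. Since $\bar e_t\to0$, almost surely
\begin{equation}\label{eq:cov}
\E\{1_A(X)\Cov_{p_t}(Y,f_{a_t}\mid X)\}\to0\qquad\text{for all such balls }A .
\end{equation}

\emph{Step 3. The critic tends weakly to zero.}
Fix a path on which the preceding conclusions hold. Suppose that $a_t$ tends weakly to some $a\ne0$ along a subsequence. The Lipschitz constant in $y$ of $f_{a_t}-f_a$ is at most $\sum_j|a_{t,j}-a_j|\pi_j|s_j|$. This tends to zero along the subsequence, by coordinatewise convergence and the Cauchy--Schwarz inequality for the tail.

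By Lemma \ref{lem:section}, there are a rational ball $A$ and $h\ne0$ with the following property. For all late terms of the subsequence and all $x\in A$, the function $f_{a_t}(x,y)-hy$ is $(|h|/2)$-Lipschitz on $[0,1]$. With $Y'$ an independent copy of $Y$, we have $\Cov\{Y,f(Y)\}=\frac12\E[(Y-Y')\{f(Y)-f(Y')\}]$. Therefore
\[
\operatorname{sign}(h)\Cov_{p_t}(Y,f_{a_t}\mid x)\ge\tfrac12|h|\Var_{p_t}(Y\mid x),\qquad x\in A .
\]
By \eqref{eq:cov}, along a further subsequence $\Var_{p_t}(Y\mid x)\to0$ for $P_X$-almost every $x\in A$. For such $x$, every weak limit of $p_t(\cdot\mid x)$ is a point mass. The divergence is weakly lower semicontinuous and $p^*(\cdot\mid x)$ is a density, so $\int p^*\log(p^*/p_t)\,dy\to\infty$. As $P_X(A)>0$, Fatou's lemma contradicts the boundedness of $K(p^*,p_t)$. Hence $a_{t,j}\to0$ for every $j$.

\emph{Step 4. Identification of the limit.}
The increment $a_{t+1,j}-a_{t,j}$ equals $\tau_tr_j(p_t)$ plus a martingale difference bounded by $C\tau_t$. So $\sum_t\tau_tr_j(p_t)$ converges almost surely, and Lemma \ref{lem:seq} gives $r_j(p_t)\to0$ for every $j$.

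The laws $P_X\otimes p_t$ are tight. Let $Q$ be a weak limit point. Its first marginal is $P_X$. The centred features are bounded and continuous, so with $\sigma(z)=\max(z,0)$,
\[
\int\{\sigma(w^\top x+sy+b)-\sigma(w^\top x+b)\}\,d(Q-P_{X,Y})=0
\]
at each $(w_j,s_j,b_j)$. By density and dominated convergence, this holds for all $(w,s,b)$. Second differences in $b$ turn $\sigma$ into an arbitrary symmetric hat function. The term depending only on $x$ is then bounded and integrates to zero, because the first marginals agree. Thus $w^\top x+sy$ has the same law under $Q$ and $P_{X,Y}$ for all $(w,s)$. By the Cram\'er--Wold theorem, $Q=P_{X,Y}$.

Finally, $\E|X|<\infty$ and the response is bounded, so first moments are uniformly integrable. Weak convergence therefore implies convergence in $W_1$. \qed

\section{Supporting lemmas}

The first lemma is a dimension count of the kind used by \citet{sontag}.

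\begin{lemma}\label{lem:count}
Let $T\subset\R^D$ be open and let $Z\subset\R^q$ be open and connected. Let $F_1,\dots,F_M:T\times Z\to\R^q$ be analytic in $z$, with all $z$-derivatives, including those of order zero, of class $C^1$ in $(\xi,z)$. Suppose that for each $\xi\in T$ at least $D+1$ of the functions $F_i(\xi,\cdot)$ are not identically zero. Then
\[
\mathcal Z=\{(z_1,\dots,z_M)\in Z^M:\text{ for some }\xi,\ F_i(\xi,z_i)=0\text{ for all }i\}
\]
has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Take a point of $\mathcal Z$, a corresponding $\xi$, and a set $I$ of $D+1$ indices with $F_i(\xi,\cdot)\not\equiv0$. For $i\in I$, some component of $F_i(\xi,\cdot)$ vanishes at $z_i$ to a finite positive order. A suitable $z$-derivative $R_i$ of that component satisfies
\[
R_i(\xi,z_i)=0,\qquad\nabla_zR_i(\xi,z_i)\ne0 .
\]
For fixed $I$ and $(R_i)_{i\in I}$, these conditions define a $C^1$ submanifold of $T\times Z^M$ of codimension $D+1$, because the nonzero gradients involve different $z_i$. Its dimension is $qM-1$, so its projection to $Z^M$ is null. There are only countably many choices of $I$ and $(R_i)_{i\in I}$.
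\end{proof}

The next lemma shows that a nonzero shallow critic is nearly linear in $y$, with nonzero slope, somewhere in covariate space.

\begin{lemma}\label{lem:section}
Let $d\ge2$, and let $\sigma$ and the finite or countable family $(w_j,s_j,b_j)$ satisfy the requirements of Theorem \ref{thm:vis}(b). Let
\[
f(x,y)=\sum_j\alpha_j\{\sigma(w_j^\top x+s_j^\top y+b_j)-\sigma(w_j^\top x+b_j)\},
\]
where $0<\sum_j|\alpha_j||s_j|<\infty$. There is $h\in\R^q\setminus\{0\}$ such that, for all $\epsilon,B>0$, the function $y\mapsto f(x,y)-h^\top y$ is $\epsilon$-Lipschitz on $\{|y|\le B\}$ for all $x$ in some ball of radius one.
\end{lemma}

\begin{proof}
Choose $j$ with $\alpha_j\ne0$. The space $w_j^\perp$ is not a countable union of proper subspaces. So it contains a vector $\nu$ with $w_i^\top\nu\ne0$ for all $i\ne j$.

Let $x$ lie within distance one of $R\nu\pm\sqrt R\,w_j$, let $|y|\le B$, and send $R\to\infty$. The argument of unit $j$ tends to $\pm\infty$. That of unit $i\ne j$ tends to $\operatorname{sign}(w_i^\top\nu)\infty$. For each unit the convergence is uniform in these $x$ and $y$.

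Let $\sigma_i^\pm$ be the corresponding limits of $\sigma'$, and put $h_\pm=\sum_i\alpha_i\sigma_i^\pm s_i$. By dominated convergence in $i$, the Lipschitz constant of $f(x,y)-h_\pm^\top y$ on $\{|y|\le B\}$ tends to zero, uniformly in these $x$. Finally,
\[
h_+-h_-=\alpha_j\{\sigma'(\infty)-\sigma'(-\infty)\}s_j\ne0,
\]
so at least one of $h_+$ and $h_-$ is nonzero.
\end{proof}

\begin{lemma}\label{lem:seq}
Let $\tau_t>0$, $\tau_t\to0$ and $\sum\tau_t=\infty$. If $\sum\tau_t\chi_t$ converges and $|\chi_{t+1}-\chi_t|\le C\tau_t$, then $\chi_t\to0$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. For large $t$, choose $t'$ with $\epsilon\le\sum_{i=t}^{t'}\tau_i\le2\epsilon$. Then $|\chi_i-\chi_t|\le2C\epsilon$ for $t\le i\le t'$, so
\[
\epsilon|\chi_t|\le\Big|\sum_{i=t}^{t'}\tau_i\chi_i\Big|+4C\epsilon^2 .
\]
The first term on the right tends to zero. Hence $\limsup|\chi_t|\le4C\epsilon$, and $\epsilon$ is arbitrary.
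\end{proof}

\end{appendices}
\end{document}
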